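\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lc}[1]{\textnormal{LC}_{#1}}
\newcommand{\vb}[1]{\textnormal{VB}_{#1}}
\newcommand{\near}{\textnormal{near}}

\begin{document}

\title{On the Variation Gain of Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which finite-dimensional, single-input single-output, discrete-time linear time-invariant systems admit a bound on the number of sign changes of the output in terms of that of the input. Such a bound exists if and only if all poles are nonnegative and, in every pole-free annulus around the origin, the Laurent coefficients of the transfer function have one sign. The bound is then linear. Its best constant, the variation gain, lies between $\pi/\theta$ and $K_n/\theta$, where $\theta$ is the smallest angle between a non-zero zero and the positive real axis, and $K_n$ is a non-explicit constant that depends only on the order $n$. For every other system, some input with at most $n$ sign changes produces an output with infinitely many. For inputs with at most $k$ sign changes, a criterion on the $k+1$ dominant poles and at most $k+1$ Laurent series is necessary for a bound. It is also sufficient if no different pole has the modulus of the $(k+1)$-th. As an application, we estimate the smallest variation gain that two-degree-of-freedom feedback can achieve.
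\end{abstract}

\section{Introduction}
Consider a linear time-invariant (LTI) system with minimal realization
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+bu(t),\\
y(t)&=cx(t),
\end{aligned}
\end{equation}
$A\in\R^{n\times n}$, $b,c^{\mathsf T}\in\R^n$, which is initially at rest. Its input-output map, the Toeplitz operator, is the convolution $y=g*u$ with the impulse response $g$. If $g\geq0$, the system is \emph{externally positive} \cite{farina}, and an input without sign changes yields an output without sign changes. For the other inputs, external positivity gives no guarantee: one sign change in $u$ may cause infinitely many in $y$.

Total positivity \cite{karlin} provides such guarantees. Write $S(u)$ for the number of sign changes, or \emph{variation}, of $u$. By the theorem of Aissen, Schoenberg, Whitney and Edrei \cite{asw,edrei}, $S(y)\leq S(u)$ holds for all inputs exactly when all poles are nonnegative and all zeros are nonpositive. Grussler and Sepulchre \cite{gs} require this inequality only for $S(u)\leq k$, together with preservation of the sign order. They characterize the resulting class by compound systems and derive necessary conditions on its dominant poles, residues and real zeros. A state-space counterpart for the Hankel operator is given in \cite{gbs}. Grussler, Roth and Tong \cite{grt} study the weaker \emph{$k$-variation bounding} ($\vb{k}$) property, that $S(u)\leq k$ implies $S(y)\leq k$. They give certificates for observability and controllability operators, and they list the Toeplitz operator, a description by poles and zeros, and closed-loop design as future work. Reduced minor tests for Hankel and Toeplitz operators have since been obtained by Grussler and Damm \cite{gd}.

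In all of these notions, the output must obey the same bound as the input. This is restrictive: a single pair of complex zeros violates it for some $k$. The notions do not distinguish a system that turns one sign change into three from a system that turns it into a lasting oscillation.

In this work we ask when \emph{any} bound exists, and how large it is. Our answer uses the Laurent series of the transfer function $G$ in all pole-free annuli, of which the impulse response is only the outermost. Firstly, we show that a bound exists for all $k$ if and only if the poles are nonnegative and each of these series has coefficients of one sign. Secondly, we show that the bound is then linear, $S(y)\leq\gamma S(u)$, and that the best constant satisfies
\begin{equation*}
\frac{\pi}{\theta}\leq\gamma\leq\frac{K_n}{\theta},
\end{equation*}
where $\theta$ is the smallest angle between a non-zero zero of $G$ and the positive real axis. The constant $K_n$ depends only on the order, so the estimate is uniform in the location, spacing and multiplicity of the poles. Thirdly, we give a criterion for each fixed $k$, which allows complex non-dominant poles. It is always necessary, and it is sufficient unless a different pole has the modulus of the $(k+1)$-th. To the best of our knowledge, these are the first characterizations of Toeplitz operators that may increase the variation, but only by a bounded amount.

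Section~\ref{sec:prelim} collects definitions and classical tools, and Section~\ref{sec:main} states the results. Section~\ref{sec:disc} discusses their verification and their consequences for over- and undershoots and for feedback design. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $(k:l):=\{k,\dots,l\}$ and $\delta_T$ for the unit pulse at time $T$. For \eqref{eq:sys}, let $G(z):=c(zI-A)^{-1}b$, and let $g(t):=cA^{t-1}b$ for $t\geq1$ and $g(t):=0$ for $t\leq0$. The poles $\lambda_1,\dots,\lambda_n$ are listed with multiplicity by descending modulus, with ties broken by descending real part. We set $\lambda_i:=0$ for $i>n$. The \emph{zero angle} is
\begin{equation*}
\theta:=\min\{|\arg z|:\ z\in\mathbb{C}\setminus\{0\},\ G(z)=0\}\in[0,\pi],
\end{equation*}
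with $\theta:=\pi$ if there is no such zero. An \emph{input} is a real sequence on $\Z$ that vanishes for all sufficiently negative times.

\subsection{Variation gain}
The variation $S(u)\in\Z_{\geq0}\cup\{\infty\}$ is the number of sign changes that remain after the zeros of $u$ are deleted, with $S(0):=0$.

\begin{defn}
The \emph{variation profile} of \eqref{eq:sys} is
\begin{equation*}
V(k):=\sup\{S(g*u):\ S(u)\leq k\},\quad k\in\Z_{\geq0}.
\end{equation*}
The \emph{variation gain} $\gamma$ is the smallest constant with $V(k)\leq\gamma k$ for all $k$, and $\gamma:=\infty$ if there is none.
\end{defn}

Thus, the Toeplitz operator is $\vb{k}$ if $V(k)\leq k$, and it is variation diminishing if $\gamma\leq1$. For $r>0$, multiplying $g(t)$, $u(t)$ and $y(t)$ by $r^{-t}$ preserves convolution and signs. We can therefore \emph{rescale} all poles and zeros by a common positive factor without changing $V$ or $\theta$.

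\subsection{Two-sided impulse responses}
Let $r>0$ be different from the moduli of all poles, and let $\nu(r)$ be the number of poles of modulus greater than $r$. We define $g_r:\Z\to\R$ by the Laurent series
\begin{equation*}
G(z)=\sum_{t\in\Z}g_r(t)z^{-t},\quad |z|=r.
\end{equation*}
It depends only on $\nu(r)$, and $g_r=g$ if $\nu(r)=0$. If $\Pi_r$ is the spectral projector of $A$ for the eigenvalues of modulus greater than $r$, then
\begin{equation}\label{eq:gr}
g_r(t)=g(t)-cA^{t-1}\Pi_rb,\quad t\in\Z,
\end{equation}
where negative powers are taken on the range of $\Pi_r$. The subtracted term is the sum of the residues of $G(z)z^{t-1}$ at these eigenvalues.

\subsection{Classical tools}
For real $\zeta_1,\dots,\zeta_m$, let $\mathcal{E}(\zeta_1,\dots,\zeta_m)$ be the real solution space of $\prod_i(\frac{d}{dt}-\zeta_i)f=0$. Divided differences are written $[\zeta_1,\dots,\zeta_p]f$, where repeated nodes are allowed. The following facts can be found in \cite[Chapter~XI]{ks}, \cite{deboor} and \cite[Theorem~IV.6]{fs}, respectively.

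\begin{lem}\label{lem:tools}\leavevmode
\begin{enumerate}[i.]
\item Let $f_1,\dots,f_m$ be smooth on an interval on which none of the Wronskians of $f_1,\dots,f_i$, $i\leq m$, has a zero. Then every non-zero element of their span has at most $m-1$ zeros there, counting multiplicity. Hence, for any $m-1$ distinct points, some element has simple zeros at these points and no others. In particular, this holds on $\R$ for $\mathcal{E}(\zeta_1,\dots,\zeta_m)$.
\item Let $f$ and $h$ be real analytic on the convex hull of the nodes. Then $[\zeta_1,\dots,\zeta_p]f$ is the sum of the residues of $f(\zeta)/\prod_i(\zeta-\zeta_i)$ at the nodes, and it equals $f^{(p-1)}(\xi)/(p-1)!$ for some $\xi$ in the hull. Moreover,
\[
[\zeta_1,\dots,\zeta_p](fh)=\sum_{i=1}^p[\zeta_1,\dots,\zeta_i]f\cdot[\zeta_i,\dots,\zeta_p]h .
\]
\item \textnormal{(Pringsheim)} A power series with radius of convergence $R\in(0,\infty)$, whose coefficients are eventually of one sign, is singular at $R$.
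\end{enumerate}
\end{lem}

\section{Main Results}\label{sec:main}
Our criteria are expressed by the following property.

\begin{defn}
The system \eqref{eq:sys} is \emph{$k$-Laurent consistent} ($\lc{k}$) if
\begin{enumerate}[i.]
\item $\lambda_1,\dots,\lambda_{k+1}$ are real and nonnegative, and
\item $S(g_r)=0$ for every $r$ with $\nu(r)\leq k$.
\end{enumerate}
\end{defn}

Up to the sign of $G$, $\lc{0}$ is external positivity. At the other end, $\lc{n}$ means that all poles are nonnegative and every $g_r$ has one sign. The inequalities are non-strict, and repeated poles are allowed.

\subsection{The case of fixed $k$}
\begin{thm}\label{thm:k}
Let $k\in\Z_{\geq0}$.
\begin{enumerate}[i.]
\item If \eqref{eq:sys} is not $\lc{k}$, then there is an input with $S(u)\leq k$ and $S(g*u)=\infty$.
\item If \eqref{eq:sys} is $\lc{k}$ and every pole of modulus $\lambda_{k+1}$ equals $\lambda_{k+1}$, then $V(k)<\infty$.
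\end{enumerate}
\end{thm}

The additional assumption in the second item cannot be dropped (see Subsection~\ref{ex:3}).

If $g_r$ has one sign, then $G(r)\neq0$. Hence, an $\lc{k}$ system has no real zero greater than $\lambda_{k+1}$. Conditions of this kind on poles and real zeros were derived in \cite[Corollary~1 and Theorem~5]{gs} from the nonnegativity of all Toeplitz minors up to order $k+1$. By Theorem~\ref{thm:k}, they already follow from the finiteness of the output variation.

\subsection{The case of all $k$}
When all inputs are considered, no additional assumption is needed, and the size of the bound can be determined.

\begin{thm}\label{thm:gain}
For a system \eqref{eq:sys} of order $n$, the following are equivalent:
\begin{enumerate}[i.]
\item $S(g*u)<\infty$ for every input with $S(u)\leq n$.
\item $V(k)<\infty$ for all $k$.
\item $\gamma<\infty$.
\item The system is $\lc{n}$.
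\end{enumerate}
In this case $\theta>0$, and with a constant $K_n$ that depends only on $n$,
\begin{equation}\label{eq:gain}
\frac{\pi}{\theta}\leq\gamma\leq\frac{K_n}{\theta}.
\end{equation}
\end{thm}

For $\gamma\leq1$, Theorem~\ref{thm:gain} returns the classical necessary condition of nonnegative poles and $\theta=\pi$. Arbitrarily small angles occur at order three (see Subsection~\ref{ex:2}). The constant $K_n$ has to grow with $n$: the system $G(z)=z^{-1}(1+z^{-2})^N$ is $\lc{n}$ with $n=2N+1$ and $\theta=\pi/2$, and it maps $\delta_1-\delta_0$ to an output with $n$ sign changes.

\subsection{The output between two sign changes of the input}
Both upper bounds come from the following estimate. Given an input of finite variation, partition $\Z$ into $S(u)+1$ intervals on which $u$ is alternately nonnegative and nonpositive. We call them the \emph{sign intervals} of $u$.

\begin{prop}\label{prop:interval}
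Let $I$ be a sign interval of $u$, and let $y=g*u$.
\begin{enumerate}
\item[\textnormal{(U)}] If the system is $\lc{n}$, then $\theta>0$ and $y$ has at most $K_n'/\theta$ sign changes on $I$, where $K_n'$ depends only on $n$.
\item[\textnormal{(F)}] If the assumptions of Theorem~\ref{thm:k}.ii hold, $\lambda_{k+1}>0$ and $S(u)\leq k$, then the number of sign changes of $y$ on $I$ is bounded by a constant that depends only on $G$ and $k$.
\end{enumerate}
\end{prop}

For simple poles, the idea is as follows. Each $g_r$ with $\nu(r)=j$ splits the output on $I$ into a forced part of one sign and a free part. The forced part evolves at a rate between $\lambda_{j+1}$ and $\lambda_j$. A lasting oscillation therefore requires the free part to have the opposite sign and to be dominated by one of these two modes. This cannot happen for all $j$ at once. The indexing by $j$ resembles Kiguradze's classification of non-oscillatory solutions of differential equations \cite{kc}. For P\'olya frequency kernels, one-signed inverse transforms in the strips between poles are classical \cite{hw}. Most of the proof is spent on making the argument uniform when poles merge or zeros approach the positive axis.

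\section{Discussion}\label{sec:disc}
\begin{enumerate}[I.]
\item \emph{Verification.} By \eqref{eq:gr}, the restriction of $g_r$ to $t\geq1$ and its time-reversed restriction to $t\leq0$ are, up to a shift, impulse responses of systems of orders $n-\nu(r)$ and $\nu(r)$. Hence, besides the condition on the poles, $\lc{k}$ consists of at most $2k+1$ tests of external positivity or negativity, each of order at most $n$. In comparison, the certificates in \cite{gs,grt} use compound realizations of dimension $\binom{n}{j}$. If all poles are nonnegative, each tail of $g_r$ vanishes or has a single dominant term, so only finitely many samples have to be inspected.

\item \emph{Over- and undershoots.} Differencing commutes with convolution. Therefore, if an input switches at most $k$ times between rising and falling, the output switches at most $V(k)$ times. For an $\lc{n}$ system, the output has at most $K_nk/\theta$ such turning points, regardless of the amplitude, timing and duration of the input.

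\item \emph{Closed-loop design.} Let $P\neq0$ be a strictly proper rational plant. With an internally stabilizing two-degree-of-freedom controller, the achievable reference-to-output transfer functions are the stable rational functions that retain all zeros of $P$ in $\{|z|\geq1\}\cup\{\infty\}$, with multiplicity \cite{vid}. Let $\gamma^\ast$ be the infimum of the variation gain over the non-zero ones.
\begin{prop}\label{prop:design}
If $P$ has a zero in $[1,\infty)$, then $\gamma^\ast=\infty$. Otherwise, let $\theta_1,\dots,\theta_q\in(0,\pi]$ be the arguments of the finite zeros of $P$ with $|z|\geq1$ and $\operatorname{Im}z\geq0$, listed with multiplicity. If $q\geq1$, then
\[
\max_i\frac{\pi}{\theta_i}\leq\gamma^\ast\leq1+\sum_{i=1}^q\Big\lceil\frac{\pi}{\theta_i}\Big\rceil .
\]
\end{prop}
For a single pair of complex non-minimum phase zeros, this determines $\gamma^\ast$ up to an additive error of less than two. The upper bound uses a deadbeat design with nonnegative impulse response, an idea known from non-overshooting control \cite{dv}. The lower bound shows that in this case no other design does substantially better.
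\end{enumerate}

\section{Illustrative Examples}\label{sec:ex}
\subsection{Example 1: finite gain without $\vb{1}$}
For $|a|<\frac12$, let
\[
G(z)=\frac{z^2-az+\frac1{16}}{z^2(z-\frac12)} .
\]
The zeros are complex, and $g(1)=1$, $g(2)=\frac12-a$ and $g(t)=(\frac5{16}-\frac a2)2^{3-t}$ for $t\geq3$. Hence, all these systems are externally positive with nonnegative poles, and none is variation diminishing. For $r<\frac12$, we have $g_r(t)<0$ for $t\leq0$, $g_r(t)=0$ for $t\geq3$, and
\[
g_r(1)=2a-\tfrac14,\qquad g_r(2)=-\tfrac18 .
\]
The gain is therefore finite exactly for $a\leq\frac18$. For $a>\frac18$, an input with one sign change produces infinitely many. For $a=0.1$, the input $\delta_0-0.6\,\delta_1$ gives the output $1,\,-0.2,\,0.0225,\,-0.02625,\dots$. This system has finite gain, but it is not $\vb{1}$.

\subsection{Example 2: small zero angles}\label{ex:2}
For $K\geq1$, let
\[
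G(z)=\frac Kz+\frac1{(z-1)^2}.
\]
Then $g(t)=K\delta_1(t)+\max(t-1,0)$, and $g_r(t)=K\delta_1(t)+\max(1-t,0)$ for $r<1$. The system is thus $\lc{3}$. Its zeros are $e^{\pm i\theta}$ with $\cos\theta=1-\frac1{2K}$. By \eqref{eq:gain}, the gain lies between two constant multiples of $\sqrt K$, while the poles stay fixed.

\subsection{Example 3: complex poles}\label{ex:3}
Let $\lambda_1>\lambda_2\geq\mu>0$ and
\[
g(t)=\lambda_1^{t-1}-\tfrac12\lambda_2^{t-1}+\tfrac12\mu^{t-1}\cos\tfrac{\pi(t-1)}2,\quad t\geq1 .
\]
Since $g\geq0$, and $g_r\leq0$ for $\lambda_2<r<\lambda_1$, the system is $\lc{1}$. It is not $\lc{2}$, because of its poles $\pm i\mu$. For $\mu<\lambda_2$, Theorem~\ref{thm:k} gives $V(1)<\infty=V(2)$. For $\mu=\lambda_2$, the input $\delta_0-\lambda_1\delta_1$ yields
\[
y(4l+2)=-\tfrac12\lambda_2^{4l+1}<0<\tfrac12(2\lambda_1-\lambda_2)\lambda_2^{4l+2}=y(4l+4),\quad l\geq0 .
\]
Hence $V(1)=\infty$, which shows that Theorem~\ref{thm:k}.ii needs its additional assumption.

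\section{Conclusion}\label{sec:concl}
We have characterized the discrete-time systems \eqref{eq:sys} whose output variation is bounded in terms of the input variation. The poles and the signs of at most $n+1$ two-sided impulse responses decide whether a bound exists. If it does, the zero angle determines the gain up to a factor that depends only on the order.

Two questions remain open. Our proof gives no explicit value of $K_n$, and we know only that it grows at least linearly. For fixed $k$, we have not characterized $V(k)<\infty$ when different poles share the modulus $\lambda_{k+1}>0$.

\appendix
\section*{Appendix}

\section{Proof to Theorem \ref{thm:k}}
\emph{Item i.} Suppose first that $\lambda_{j+1}$, $j\leq k$, is the first pole outside $[0,\infty)$. The input with $z$-transform $\prod_{i\leq j}(1-\lambda_i/z)$ has at most $j$ sign changes. The largest pole modulus of the transform of its output is $|\lambda_{j+1}|>0$. By the ordering of the poles, $|\lambda_{j+1}|$ is not itself a pole of that transform. Lemma~\ref{lem:tools}.iii gives $S(y)=\infty$.

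Suppose next that $j=\nu(r)\leq k$ and $g_r(\tau_+)>0>g_r(\tau_-)$. Rescale so that $r=1$. Then $g_r$ is absolutely summable. For $w:=\sum_{l\geq0}\delta_{lD}$ with $D$ large, there is an $\eta>0$ such that
\[
\pm(g_r*w)(lD+\tau_\pm)\geq\eta\quad\text{for all }l\geq0 .
\]
The transform $\hat w$ of $w$ is holomorphic in $|z|>1$. For $T\geq1$, let $p_T$ be the real polynomial of degree less than $j$ that interpolates $-z^{-T}\hat w(z)$ at $\lambda_1,\dots,\lambda_j$, with multiplicity. Let $w_T$ be the sequence with transform $z^Tp_T(z)$. It is supported on at most $j$ negative times, so $u:=w+w_T$ has at most $j$ sign changes.

The transform of $u$ vanishes at $\lambda_1,\dots,\lambda_j$, with multiplicity. By \eqref{eq:gr}, the absolutely convergent convolution $(g-g_r)*u$ is therefore zero, and $y=g_r*w+g_r*w_T$. Since $p_T\to0$ as $T\to\infty$, the second term is uniformly smaller than $\eta$ for large $T$. Hence $S(y)=\infty$.

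\emph{Item ii.} Sum the bound of Proposition~\ref{prop:interval} over the at most $k+1$ sign intervals, and add one for each transition between them. Case (F) applies if $\lambda_{k+1}>0$. If $\lambda_{k+1}=0$, then $\lc{k}$ coincides with $\lc{n}$, and case (U) applies. \qed

\section{Proof to Theorem \ref{thm:gain}}
Clearly iii $\Rightarrow$ ii $\Rightarrow$ i, and i $\Rightarrow$ iv is Theorem~\ref{thm:k}.i. Assume iv. Then $V(0)=0$, and Proposition~\ref{prop:interval} gives, for $k\geq1$,
\[
V(k)\leq(k+1)K_n'/\theta+k\leq(2K_n'+\pi)k/\theta .
\]
This proves iii and the upper bound in \eqref{eq:gain}.

For the lower bound, let $\theta<\pi$ and rescale so that $G(e^{i\theta})=0$. Let $q$ be the sequence with transform $\prod_{j\leq n}(1-\lambda_j/z)$. Both $q$ and $q*g$ are supported in $(0:n)$. Fix $\omega\in(0,\pi)$ with $G(e^{i\omega})\neq0$, and put $u:=q*w$, where
\[
w(t):=\cos(\theta t+\varphi)+\varepsilon\cos(\omega t)\quad\text{on }(0:N)
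\]
and $w:=0$ elsewhere. On $(n:N)$, the output $(q*g)*w$ is a non-zero sinusoid of frequency $\omega$, and $u$ is a non-zero sinusoid of frequency $\theta$ up to $O(\varepsilon)$. Choose $\varphi$ so that the latter sinusoid has no zero sample, and then choose $\varepsilon>0$ small. This gives
\[
S(u)\leq N\theta/\pi+O(1),\qquad S(y)\geq N\omega/\pi-O(1).
\]
If $\theta=\pi$, the same estimates hold with the first term of $w$ omitted. Letting $N\to\infty$ and then $\omega\to\pi$ yields $\gamma\geq\pi/\theta$. \qed

\section{Proof to Proposition \ref{prop:interval}}
The following lemma is used in case (F). It says that an input with few sign changes cannot excite the fast modes without also exciting the dominant ones.

\begin{lem}\label{lem:memory}
Let $\zeta_1\geq\dots\geq\zeta_m$ and $0<\rho<e^{\zeta_m}$, and fix a norm on $\mathcal{E}=\mathcal{E}(\zeta_1,\dots,\zeta_m)$. There is a constant $C$ such that every finitely supported $w:\Z_{\geq0}\to\R$ with $S(w)\leq m-1$ satisfies
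\[
\sum_{\tau\geq0}\rho^\tau|w(\tau)|\leq C\max_{f\in\mathcal{E},\,\|f\|=1}\Big|\sum_{\tau\geq0}f(\tau)w(\tau)\Big| .
\]
\end{lem}
\begin{proof}
The case $m=1$ is immediate, so let $m\geq2$. By Lemma~\ref{lem:tools}.i, there is an $f\in\mathcal{E}$ with $\|f\|=1$, with $m-1$ simple zeros in $\frac12+\Z$, and with $f(\tau)w(\tau)\geq0$: place one zero at each sign change of $w$ and the others at negative points. It suffices to show $\rho^\tau\leq C|f(\tau)|$ for $\tau\in\Z_{\geq0}$, with $C$ independent of $f$.

We claim that $|f|$ is log-concave on every zero-free interval. Otherwise, $f'/f$ has positive derivative at some point, where it takes a value $K$. Now $f'/f$ tends to $+\infty$ on the right of each zero and to $-\infty$ on its left. It therefore takes the value $K$ in each of the $m-2$ intervals between zeros, and two additional times in the zero-free interval that contains the point. This gives $m$ zeros of $f'-Kf\in\mathcal{E}\setminus\{0\}$, a contradiction.

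Consequently, for integers $\tau$,
\[
|f(\tau)|^2\geq\max_{|s|\leq1/2}|f(\tau+s)f(\tau-s)|\geq C^{-1}\|f(\tau+\cdot)\|^2 .
\]
The second inequality holds by compactness of the unit sphere of $\mathcal{E}$, since the maximum is positive for every non-zero analytic function. Finally, the shift $f\mapsto f(\cdot-1)$ on $\mathcal{E}$ has spectral radius $e^{-\zeta_m}<1/\rho$. Hence $1=\|f\|\leq C\rho^{-\tau}\|f(\tau+\cdot)\|$.
\end{proof}

We now treat both cases of the proposition together.

\subsection*{Step 0: Setting}
In case (U), let $m$ be the number of non-zero poles and $\kappa:=m$. In case (F), let $m\geq k+1$ be the number of poles of modulus at least $\lambda_{k+1}$ and $\kappa:=k$, and read $\theta$ as $1$ throughout this proof. In both cases $\lambda_1,\dots,\lambda_m>0$. After changing signs, we may assume that $g\geq0$ and that $I$ is one of the nonnegative sign intervals. If $m=0$, then $G$ has no positive zero and $y\geq0$ on all but the first $n$ points of $I$, which proves the claim. So let $m\geq1$, and put
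\[
\zeta_i:=\log\lambda_i,\qquad H(\zeta):=G(e^\zeta)\prod_{i=1}^m(\zeta-\zeta_i).
\]
Whenever $\nu(r)\leq\kappa$, Laurent consistency gives
\begin{equation}\label{eq:l1}
|G(r)|=\sum_{t}|g_r(t)|r^{-t}>0 .
\end{equation}
Together with minimality, this shows that $H$ has no zero on $\R$ in case (U), so that $\theta>0$, and no zero on $[\zeta_m,\infty)$ in case (F). As $g\geq0$, $H$ is positive there. Hence
\begin{equation}\label{eq:sign}
(-1)^{\nu(r)}g_r\geq0\quad\text{if }\nu(r)\leq\kappa .
\end{equation}

In case (U), $H'/H$ is a sum of at most $2n$ terms. Each is either $\pm(1-z_0e^{-\zeta})^{-1}$, where $z_0$ is a zero of $G$ or $z_0=0$, or it is $\xi^{-1}-(1-e^{-\xi})^{-1}$ with $\xi=\zeta-\zeta_i$. On $|\operatorname{Im}\zeta|\leq\theta/2$, the former are bounded by $1/\sin(\theta/2)$ and the latter by an absolute constant. Thus, with constants $C$ that depend only on $n$,
\begin{equation}\label{eq:strip}
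|H'/H|\leq C/\theta\quad\text{on }|\operatorname{Im}\zeta|\leq\theta/2 ,
\end{equation}
and by Cauchy's estimates
\begin{equation}\label{eq:der}
|H^{(a)}/H|\leq C\theta^{-a}\quad\text{on }[\zeta_m,\zeta_1],\quad a\leq m .
\end{equation}
In case (F), \eqref{eq:der} holds with a constant that depends on $G$.

Suppose that the proposition is false. Then there is a sequence of counterexamples in which $y$ has at least $N$ sign changes on $I$ and $N\theta\to\infty$. The system may vary in case (U), with $n$ and $m$ fixed, and it is fixed in case (F). We suppress the index of this sequence. The symbols $o$, $\sim$, $\lesssim$ and $\asymp$ refer to the sequence and are uniform in the times involved. All statements are meant for its sufficiently late members.

\subsection*{Step 1: Markers}
Let $N_0:=\lceil\sqrt{N/\theta}\rceil$, so that $N_0\theta\to\infty$ and $N/N_0\to\infty$. From $N+1$ times in $I$ at which $y$ alternates, keep every $(2N_0+1)$-th. This gives a set of $N_1\to\infty$ times, between any two of which $y$ takes each strict sign at least $N_0$ times.

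Bisect the convex hull of this set, keep the points in the more populated half, and record the endpoint of the hull that is not in this half. Repeat until one point is left, and shift time so that this point is $0$. There are at least $\log_2N_1$ steps. The diameter $d$ at least halves in each step, and the point recorded at diameter $d$ has modulus in $[d/2,d]$. At least half of the recorded points have the same sign. For any fixed $B$, thinning them out and passing to a subsequence gives \emph{markers} $T_1<\dots<T_B$ in $I$ with $|T_l|\geq N_0$ such that
\begin{itemize}
\item either all markers are positive and $T_{l+1}/T_l\to\infty$,
\item or all markers are negative and $T_{l+1}/T_l\to0$.
\end{itemize}
For times in $[T_1,T_B]$, write $t\prec t'$ if $t\leq T_l<T_{l+1}\leq t'$ for some $l$.

A \emph{refinement} consists of passing to a subsequence, removing a number of gaps between consecutive markers that is bounded in terms of $n$, and keeping the longest remaining run of markers. The number of refinements below is bounded in terms of $n$. We can thus fix $B$ so that at least six markers are left at the end. We use the following principle.

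\begin{enumerate}
\item[(D)] Let $f_1,\dots,f_q$, $q\leq n+1$, be positive between the outer markers, and suppose that $(f_{i'}/f_i)(t')=o((f_{i'}/f_i)(t))$ for $i<i'$ and $t\prec t'$. Let $a_1,\dots,a_q$ be real numbers, not all zero. After a refinement, one term $a_hf_h$ \emph{dominates}: $a_h\neq0$, and $a_if_i=o(a_hf_h)$ between the outer markers for all $i\neq h$.
\end{enumerate}
To prove (D), pass to a subsequence on which each $a_i$ is always or never zero, and on which each ratio $|a_{i'}f_{i'}/a_if_i|$ of non-zero terms, $i<i'$, converges in $[0,\infty]$ at every marker. If the limit at $T_l$ is finite, the ratio tends to $0$ on $t\geq T_{l+1}$. If it is positive, the ratio tends to $\infty$ on $t\leq T_{l-1}$. It therefore suffices to remove three gaps for each pair.

\subsection*{Step 2: Separation of variables}
On a subsequence, all products $(\zeta_i-\zeta_{i+1})|T_l|$ converge in $[0,\infty]$. The limits are monotone in $l$, and for each $i$ at most one of them is finite and non-zero. After a refinement, therefore, each $i<m$ satisfies
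\[
\text{either}\quad(\zeta_i-\zeta_{i+1})L\to0\quad\text{or}\quad(\zeta_i-\zeta_{i+1})\ell\to\infty ,
\]
where $\ell$ and $L$ are the smallest and largest modulus of a marker. We now fix $\ell$, $L$ and the integer interval $J$ spanned by these markers. Note that $\ell\theta\to\infty$. The differences of the second kind split $(1:m)$ into \emph{clusters}. In case (F), the clusters are the groups of equal poles.

For a cluster $\alpha=(j_0+1:j_0+p)$, put
\[
\zeta_\alpha:=\zeta_{j_0+1},\qquad R(\zeta):=H(\zeta)\prod_{i\notin\alpha}(\zeta-\zeta_i)^{-1},\qquad R_\alpha:=|R(\zeta_\alpha)| .
\]
On the convex hull of the $\zeta_i$, $i\in\alpha$, the function $R$ has sign $(-1)^{j_0}$. By \eqref{eq:der} and the separation of the clusters, $R^{(a)}/R=o(\ell^a)$ there for $1\leq a\leq m$.

Let $e_\alpha(\tau)$ be the sum of the residues of $G(e^\zeta)e^{\zeta\tau}$ at the cluster. It is the divided difference of $R(\zeta)e^{\zeta\tau}$ at these $p$ nodes. Apply the product rule of Lemma~\ref{lem:tools}.ii to $e^{-\zeta s}\cdot R(\zeta)e^{\zeta t}$. This writes $e_\alpha(t-s)$ as a sum of $p$ products of a function of $s$ and a function of $t$. By the mean value formula, for $s,t\in J$ these factors are asymptotic to
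\begin{equation}\label{eq:factors}
\frac{(-s)^a}{a!}e^{-\zeta_\alpha s}\quad\text{and}\quad(-1)^{j_0}R_\alpha\frac{t^{p-1-a}}{(p-1-a)!}e^{\zeta_\alpha t},\qquad a\in(0:p-1).
\end{equation}
Number the products by $i\in\alpha$, in the order of increasing $a$ if the markers are positive and of decreasing $a$ if they are negative. Then
\begin{equation}\label{eq:sep}
e_\alpha(t-s)=\sum_{i\in\alpha}(-1)^{i-1}E_i(t,s),\qquad E_i(t,s):=\phi_i(t)\psi_i(s),
\end{equation}
holds for all $s,t\in\Z$, where $\phi_i$ and $\psi_i$ are the factors, signed so as to be positive on $J$.

Let $(\tilde t,\tilde s):=(t,s)$ for positive markers and $(\tilde t,\tilde s):=(|s|,|t|)$ for negative markers. In both cases $\tilde t-\tilde s=t-s$, and on $J\times J$
\begin{equation}\label{eq:within}
E_{j_0+1+a}(t,s)\sim\frac{R_\alpha e^{\zeta_\alpha(t-s)}}{(p-1)!}\binom{p-1}{a}\tilde t^{\,p-1-a}\tilde s^{\,a}.
\end{equation}
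Next, let $i\in\alpha$ and $i'\in\alpha'$ belong to clusters with $d:=\zeta_\alpha-\zeta_{\alpha'}>0$, and let $x:=\max(|s|,|t|)$. We claim that
\begin{equation}\label{eq:across}
E_{i'}(t,s)/E_i(t,s)=\exp\big(-d(t-s)+o(dx)\big).
\end{equation}
Indeed,
\[
R_\alpha x^{p-m}\sim H(\zeta_\alpha)\prod_{h=1}^m\big(1+x|\zeta_\alpha-\zeta_h|\big)^{-1}.
\]
By \eqref{eq:der}, the right-hand side changes by a factor of at most $e^{Cd/\theta}(1+dx)^m$ when $\alpha$ is replaced by $\alpha'$. Replacing $|s|$ and $|t|$ by $x$ in \eqref{eq:within} costs a factor of at most $(x/\ell)^m\leq(dx)^m$. All these factors are $e^{o(dx)}$, because $dx\to\infty$ and $\theta x\to\infty$.

Finally, for $i<i'$ and $t\prec t'$ in $J$, \eqref{eq:factors} gives
\begin{equation}\label{eq:mono}
\frac{\phi_{i'}}{\phi_i}(t')=o\Big(\frac{\phi_{i'}}{\phi_i}(t)\Big),\qquad
\frac{\psi_{i}}{\psi_{i'}}(t')=o\Big(\frac{\psi_{i}}{\psi_{i'}}(t)\Big).
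\end{equation}
Within a cluster, this follows from the powers. Across clusters, $t'-t\geq x/2$ for $x=\max(|t|,|t'|)$, and $e^{-dx/2}(dx)^m\to0$. Thus (D) applies to the $\phi_i$ and, in reverse order, to the $\psi_i$.

\subsection*{Step 3: Kernel estimates}
For $j\in(0:m)$, define
\[
P_j(t,s):=(-1)^j\Big(g(t-s)-\sum_{i\leq j}(-1)^{i-1}E_i(t,s)\Big),
\]
so that
\begin{equation}\label{eq:bonf}
P_{j-1}+P_j=E_j .
\end{equation}
Call $j$ \emph{inner} if $j$ and $j+1$ lie in the same cluster, and \emph{outer} otherwise. For outer $j$, \eqref{eq:gr} and \eqref{eq:sep} give $P_j(t,s)=(-1)^jg_r(t-s)$ with $\nu(r)=j$. By \eqref{eq:sign}, this is nonnegative, except possibly for $j=m$ in case (F).

Let $e:=\sum_\alpha e_\alpha$ and $e_0:=g-e$. In case (U), $e_0(\tau)=0$ for $\tau>n$. In case (F), fix $\rho\in(|\lambda_{m+1}|,\lambda_m)$, so that $|e_0(\tau)|\lesssim\rho^\tau$ for $\tau\geq1$.

Split $J$ into the \emph{shells} $x\leq|t|<2x$, $x\in\{\ell,2\ell,4\ell,\dots\}$. For $t$ in such a shell, call $s\in J$ \emph{near} $t$ if $x/2\leq|s|<4x$, and \emph{far} from $t$ otherwise. If $s$ is far from $t$, then $|t-s|\geq\frac12\max(|s|,|t|)$.

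\emph{Far times.} Put $E_0:=E_{m+1}:=0$. For $j\leq\kappa$ and $s$ far from $t$, we claim that
\begin{equation}\label{eq:far}
\begin{aligned}
&E_1\lesssim\dots\lesssim E_m\quad\text{and}\quad P_j\asymp E_j&&\text{if }t<s,\\
&E_m\lesssim\dots\lesssim E_1\quad\text{and}\quad P_j\asymp E_{j+1}&&\text{if }t>s.
\end{aligned}
\end{equation}
The orderings follow from \eqref{eq:within} and \eqref{eq:across}. Further,
\[
P_j=\begin{cases}E_j-E_{j-1}+\dots\pm E_1,&t\leq s,\\
E_{j+1}-E_{j+2}+\dots\pm E_m+(-1)^je_0(t-s),&t>s.\end{cases}
\]
If the alternating sum is empty, then $P_j=0$ at far times, as claimed. Otherwise, $e_0$ is negligible at far times, and by \eqref{eq:across} so are the terms outside the cluster of the leading term. Suppose that $a+1$ terms belong to this cluster, which has size $p$. By \eqref{eq:within}, their sum is the leading term times $\binom{p-1}{a}^{-1}B_a(q)+o(1)$, where
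\[
q:=\frac{\min(|s|,|t|)}{\max(|s|,|t|)},\qquad B_a(q):=\sum_{h=0}^a\binom{p-1}{a-h}(-q)^h .
\]
We have $B_{p-1}(q)=(1-q)^{p-1}$. In general, $B_a(q)$ is the coefficient of $z^a$ in $(1+z)^{p-1}/(1+qz)$. Writing $1+qz=(1+z)-(1-q)z$ gives
\begin{equation}\label{eq:binom}
B_a(q)=\sum_{h=0}^a\binom{p-2-h}{a-h}(1-q)^h\geq1\quad\text{for }a\leq p-2,\ 0\leq q\leq1 .
\end{equation}
As $q\leq\frac12$ at far times, \eqref{eq:far} follows.

\emph{Near times.} Let $j$ be inner, in the cluster $\alpha=(j_0+1:j_0+p)$, so that $p\geq2$. Put $\tau:=t-s$. By \eqref{eq:bonf},
\[
P_j=(E_j-\dots\pm E_{j_0+1})\mp P_{j_0}=(E_{j+1}-\dots\pm E_{j_0+p})\mp P_{j_0+p}.
\]
Use the first form if $\tau\leq0$ and the second if $\tau>0$. Each bracket has at most $p-1$ terms, so \eqref{eq:binom} applies. Hence there is a constant $\eta>0$ such that, for $s$ near $t$,
\begin{equation}\label{eq:near}
P_j(t,s)\geq R_\alpha e^{\zeta_\alpha\tau}\big(\eta|t|^{p-1}-f(\tau)\big).
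\end{equation}
Here $R_\alpha e^{\zeta_\alpha\tau}f(\tau)$ equals $|P_{j_0}|$ for $\tau\leq0$ and $|P_{j_0+p}|$ for $\tau>0$. Both depend only on $\tau$.

In case (F), $f$ is a fixed bounded sequence, so $P_j\geq0$ at near times. Moreover, $|P_m|\lesssim(1+|\tau|)^{p-1}\lambda_m^\tau$, where $p$ is the multiplicity of $\lambda_m$. Therefore,
\begin{equation}\label{eq:Pm}
|P_m|\lesssim E_m\quad\text{at near times in case (F).}
\end{equation}

In case (U), $f$ can have large values, as in Example~2. We claim that
\begin{equation}\label{eq:spike}
f\leq o(\ell^{p-1})+f_1,\qquad f_1\geq0,\qquad\sum_\tau f_1(\tau)\lesssim\theta^{-p}.
\end{equation}
To see this, let $\tilde G(\zeta):=G(e^{\zeta_\alpha+\zeta})/R_\alpha$ and $\zeta_i':=\zeta_i-\zeta_\alpha$. Then
\[
|\tilde G(\zeta)|=\frac{|H(\zeta_\alpha+\zeta)|}{H(\zeta_\alpha)}\prod_{i\in\alpha}\frac1{|\zeta-\zeta_i'|}\prod_{i\notin\alpha}\frac{|\zeta_i'|}{|\zeta-\zeta_i'|}.
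\]
By \eqref{eq:strip}, it follows that
\begin{equation}\label{eq:Gt}
|\tilde G(\zeta)|\lesssim|\zeta|^{-p}\quad\text{if }|\zeta|\leq\theta/2\text{ and }|\zeta|\lesssim|\zeta-\zeta_i'|\text{ for all }i .
\end{equation}
Consider $\tau\leq0$. Choose $\sigma\in[\theta/8,\theta/4]$ at distance at least $\theta/(16(m+1))$ from all $\zeta_i'$. Put $r:=e^{\zeta_\alpha+\sigma}$ and $f_1(\tau):=|g_r(\tau)|e^{-\zeta_\alpha\tau}/R_\alpha$. By \eqref{eq:l1} and \eqref{eq:Gt},
\[
\sum_{\tau\leq0}f_1(\tau)\leq|\tilde G(\sigma)|\lesssim\theta^{-p}.
\]
Further, $|f-f_1|$ is at most the modulus of the sum of the residues of $\tilde G(\zeta)e^{\zeta\tau}$ in $(0,\sigma)$. If there are poles in this interval, let $2h$ be the smallest. Then $h\ell\to\infty$. Integrate over the boundary of the trapezoid
\[
h\leq\operatorname{Re}\zeta\leq\sigma,\qquad|\operatorname{Im}\zeta|\leq\operatorname{Re}\zeta .
\]
On this boundary \eqref{eq:Gt} applies and $|e^{\zeta\tau}|\leq1$. Since $p\geq2$, the integral is $O(h^{1-p})=o(\ell^{p-1})$.

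For $\tau>0$, use the mirror image, with $\sigma\in[-\theta/4,-\theta/8]$ and the poles between $\sigma$ and the cluster. The cluster has width $o(1/L)$, which is $o(\theta)$ and $o(h)$, so it stays away from the contour. This proves \eqref{eq:spike}.

\subsection*{Step 4: Splitting the output}
The sums $X_i(t):=\sum_{s\leq t}\psi_i(s)u(s)$ are nondecreasing on $J$. After a refinement, each $X_i$ has the same sign ($-$, $0$ or $+$) at all markers.

In case (F), we make one more preparation. There is a non-zero $\Psi=\sum_{i\leq k+1}a_i\psi_i$ with
\begin{equation}\label{eq:Psi}
\Psi(s)u(s)\geq0\ \text{ for all }s\leq\max J,\qquad\Psi>0\ \text{ on }J .
\end{equation}
Indeed, for positive markers $\psi_1,\dots,\psi_{k+1}$ span $\mathcal{E}(-\zeta_1,\dots,-\zeta_{k+1})$. For negative markers they are fixed, linearly independent functions of the form $(-s)^ae^{-\zeta_is}/a!$. Their Wronskians are then non-zero exponential polynomials with real exponents, and so have no zeros on $(-\infty,-\ell]$. In either case Lemma~\ref{lem:tools}.i applies. Place simple zeros at the at most $k$ half-integers that separate the sign intervals up to $I$. Place the remaining ones to the left of $J$ and of the support of $u$. Up to the sign of $\Psi$, this gives \eqref{eq:Psi}. By (D), after a refinement one term $a_h\psi_h$ of $\Psi$ dominates, and then $a_h>0$.

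In both cases, now fix $t_-$ and $t_+$ as the first and last remaining markers, and let $W:=(t_-+1:t_+)$. For $t\in W$, split the convolution at $t_-$ and use causality. This gives, for every $j$,
\begin{equation}\label{eq:split}
y(t)=(-1)^jv_j(t)+F_j(t),
\end{equation}
where
\begin{align*}
v_j(t)&:=\sum_{s\in W}P_j(t,s)u(s),\qquad y_0(t):=\sum_{s\leq t_-}e_0(t-s)u(s),\\
F_j(t)&:=\sum_{i\leq j}(-1)^{i-1}X_i(t_+)\phi_i(t)+\sum_{i>j}(-1)^{i-1}X_i(t_-)\phi_i(t)+y_0(t).
\end{align*}

Let $v_j^{\near}(t)$ be the part of $v_j(t)$ in which $s$ is near $t$. Call $t$ \emph{good} if $v_j^{\near}(t)\geq0$ for all inner $j$. In case (F), all times are good. In case (U), suppose that $v_j^{\near}(t)<0$ for an inner $j\in\alpha$ and a time $t$ in the shell $x\leq|t|<2x$. With $\tilde u(s):=e^{-\zeta_\alpha s}u(s)\geq0$, \eqref{eq:near} and \eqref{eq:spike} give
\[
\sum_{s}f_1(t-s)\tilde u(s)>\frac\eta2x^{p-1}\sum_{s}\tilde u(s).
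\]
Both sums run over the near times in $W$, which are the same for all $t$ in the shell. Summing over $t$ shows that the shell contains $O(\theta^{-p}x^{1-p})$ such times. Summing over the shells gives $O(\theta^{-1}(\theta\ell)^{1-p})=o(N_0)$. Hence, in both cases, \emph{every gap between markers contains a good time with $y>0$ and a good time with $y<0$.}

At a good time and for $j\leq\kappa$, \eqref{eq:bonf} and \eqref{eq:Pm} give
\begin{equation}\label{eq:nearsum}
0\leq v_j^{\near}(t)\lesssim\sum_{s\in W\text{ near }t}E_i(t,s)u(s),\qquad i\in\{j,j+1\}\cap(1:m).
\end{equation}
Together with \eqref{eq:far}, this shows that $v_j(t)\geq0$.

\subsection*{Step 5: Growth of the forced part}
Let $j\leq\kappa$, and let $t_1\prec t_2$ and $t_3$ be good times. We claim that
\begin{align}
\frac{v_j}{\phi_j}(t_3)&\lesssim\frac{v_j}{\phi_j}(t_1)+\frac{v_j}{\phi_j}(t_2)&&\text{if }j\geq1\text{ and }t_2\prec t_3,\label{eq:H1}\\
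\frac{v_j}{\phi_{j+1}}(t_3)&\lesssim\frac{v_j}{\phi_{j+1}}(t_1)+\frac{v_j}{\phi_{j+1}}(t_2)&&\text{if }j<m\text{ and }t_3\prec t_1.\label{eq:H2}
\end{align}
Two times are used on the right because $g_r$ may have zero entries.

For \eqref{eq:H1}, put $\omega(s):=E_{j+1}(t_3,s)/\phi_j(t_3)$ if $s<t_3$ is far from $t_3$, and $\omega(s):=\psi_j(s)$ otherwise. By \eqref{eq:far} and \eqref{eq:nearsum}, we have $\omega\lesssim\psi_j$, and the left-hand side is $\lesssim\sum_{s\in W}\omega(s)u(s)$. Every $s\in W$ is far from $t_l$ for some $l\in\{1,2\}$. If $s>t_l$, then
\[
P_j(t_l,s)/\phi_j(t_l)\asymp\psi_j(s)\gtrsim\omega(s).
\]
If $s<t_l$, then $s\prec t_3$, and by \eqref{eq:mono}
\[
P_j(t_l,s)/\phi_j(t_l)\asymp E_{j+1}(t_l,s)/\phi_j(t_l)\geq\omega(s).
\]
All far terms of $v_j(t_l)$ are nonnegative, and so is $v_j^{\near}(t_l)$. Multiplying by $u(s)$ and summing therefore proves \eqref{eq:H1}.

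For \eqref{eq:H2}, put $\omega(s):=E_j(t_3,s)/\phi_{j+1}(t_3)$ if $s>t_3$ is far from $t_3$, and $\omega(s):=\psi_{j+1}(s)$ otherwise. The same argument applies, with the roles of $j$ and $j+1$, and of $s>t_l$ and $s<t_l$, exchanged.

\subsection*{Step 6: The dominant term of the free part}
Remove the markers $t_\pm$, so that from now on $t_-\prec t\prec t_+$. In case (U), $y_0(t)=0$. In case (F),
\[
|y_0(t)|\lesssim M\rho^{t-t_-},\qquad M:=\sum_{s\leq t_-}\rho^{t_--s}|u(s)| .
\]
For each $j\leq\kappa$, apply (D) to the $m$ modal terms of $F_j$, together with the \emph{remainder term} $M\rho^{t-t_-}$ in case (F). These terms do not all vanish, since otherwise $(-1)^jy=v_j\geq0$ at all good times.

\emph{The remainder term does not dominate.} Suppose that it does, so that $M>0$. By minimality, the translates $e(\cdot+1),\dots,e(\cdot+m)$ form a basis of $\mathcal{E}(\zeta_1,\dots,\zeta_m)$. Since $S(u)\leq k\leq m-1$, Lemma~\ref{lem:memory} and \eqref{eq:sep} give
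\begin{equation}\label{eq:M}
M\lesssim\max_{a\in(1:m)}\Big|\sum_{s\leq t_-}e(t_-+a-s)u(s)\Big|\lesssim\sum_{i=1}^m\phi_i(t_-)|X_i(t_-)| .
\end{equation}
Choose good times $t_1\prec t_2$ with $(-1)^jy<0$. By \eqref{eq:split}, $v_j(t_l)\lesssim M\rho^{t_l-t_-}$. Since $\rho<\lambda_m$ and $t_l-t_-\geq\frac12\max(|t_l|,|t_-|)$, \eqref{eq:factors} gives
\begin{equation}\label{eq:rho}
|t_-|^m\rho^{t_l-t_-}\phi_i(t_-)=o(\phi_i(t_l)),\quad i\leq m .
\end{equation}
Dominance of the remainder term thus implies $\phi_i(t_-)X_i(t_-)=o(M)$ for $i>j$, and $\phi_i(t_-)X_i(t_+)=o(M)$ for $i\leq j$.

Now let $i\leq j$, $i'\in\{j,j+1\}$ and $s\in W$. Then $E_i(t_-,s)\lesssim|t_-|^mE_{i'}(t_-,s)$. This follows from \eqref{eq:far} if $s$ is far from $t_-$, and otherwise from \eqref{eq:within}, as the system is fixed. By \eqref{eq:rho} and \eqref{eq:far}, we get $\rho^{t_l-t_-}E_i(t_-,s)=o(P_j(t_l,s))$ whenever $s$ is far from $t_l$. Every $s$ is far from $t_1$ or $t_2$, so
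\[
\phi_i(t_-)\big(X_i(t_+)-X_i(t_-)\big)=\sum_{s\in W}E_i(t_-,s)u(s)=o\Big(\sum_{l=1}^2\rho^{t_--t_l}v_j(t_l)\Big)=o(M).
\]
Thus \eqref{eq:M} reads $M=o(M)$, a contradiction.

\emph{The dominant mode is $j$ or $j+1$.} In both cases, $F_j$ is now asymptotic to one of its modal terms, say the one with index $\iota(j)\in(1:m)$. In particular, $F_j$ has constant sign. Evaluating \eqref{eq:split} at a good time with $(-1)^jy<0$ shows that
\begin{equation}\label{eq:wrong}
(-1)^jF_j<0,\qquad\text{so that}\qquad(-1)^jy=v_j-|F_j| .
\end{equation}
Hence every gap contains a good time with $v_j<|F_j|$ and one with $v_j>|F_j|$. Take $t_1\prec t_2$ of the first kind and $t_3$ of the second. If $\iota(j)<j$, choose them with $t_2\prec t_3$. Then \eqref{eq:H1} gives
\[
\frac{\phi_{\iota(j)}}{\phi_j}(t_3)\lesssim\frac{\phi_{\iota(j)}}{\phi_j}(t_1)+\frac{\phi_{\iota(j)}}{\phi_j}(t_2),
\]
which contradicts \eqref{eq:mono}. If $\iota(j)>j+1$, choose $t_3\prec t_1$ and use \eqref{eq:H2} in the same way. Therefore $\iota(j)\in\{j,j+1\}$.

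\subsection*{Step 7: Contradiction}
By \eqref{eq:wrong}, $\iota(j)=j+1$ implies $X_{j+1}(t_-)<0$, and $\iota(j)=j$ implies $X_j(t_+)>0$. We have $\iota(0)=1$, and $X_j(t_-)$ and $X_j(t_+)$ have the same sign. Induction on $j$ thus gives
\[
\iota(j)=j+1\quad\text{for all }j\leq\kappa .
\]
In case (U), $\kappa=m$ and $\iota(m)\leq m$. This is the desired contradiction.

In case (F), we obtain $X_i(t_-)\leq X_i(t_+)<0$ for all $i\leq k+1$. Recall from Step~4 that $a_h\psi_h$, with $a_h>0$ and $h\leq k+1$, dominates $\Psi$ on $(t_-:t_+)$. By \eqref{eq:Psi},
\begin{equation}\label{eq:last}
\sum_{i\leq k+1}a_iX_i(t_-)=\sum_{s\leq t_-}\Psi(s)u(s)\geq0 .
\end{equation}
The term $a_hX_h(t_-)$ is negative. We show that all other terms are negligible compared to it. Fix a remaining marker $t$.

For $i>h$, the dominance in $\Psi$ and \eqref{eq:far} at $(t,t_+)$ give
\[
|a_i|/a_h=o\big(\psi_h(t_+)/\psi_i(t_+)\big)=o\big(\phi_i(t)/\phi_h(t)\big).
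\]
Since $\iota(h-1)=h$, also $\phi_i(t)X_i(t_-)=o(\phi_h(t)X_h(t_-))$. Hence $a_iX_i(t_-)=o(a_hX_h(t_-))$.

For $i<h$, the coefficient in $F_{h-1}$ is $X_i(t_+)$. The same argument, with \eqref{eq:far} at $(t,t_-)$, gives $a_iX_i(t_+)=o(a_hX_h(t_-))$. In addition, the dominance in $\Psi$ gives
\[
a_i\big(X_i(t_+)-X_i(t_-)\big)=o\Big(a_h\big(X_h(t_+)-X_h(t_-)\big)\Big),
\]
and $0\leq X_h(t_+)-X_h(t_-)\leq|X_h(t_-)|$. So again $a_iX_i(t_-)=o(a_hX_h(t_-))$.

The sum in \eqref{eq:last} is therefore negative, a contradiction. \qed

\section{Proof to Proposition \ref{prop:design}}
Every achievable transfer function retains the zeros of $P$ in $|z|\geq1$. The first claim and the lower bound thus follow from Theorem~\ref{thm:gain}.

For the upper bound, let $z_0$ be such a zero, with argument $\vartheta\in(0,\pi)$, and let $N:=\lceil\pi/\vartheta\rceil$. The classical trinomial
\[
\sin((N-1)\vartheta)\,w^N-\sin(N\vartheta)\,w^{N-1}+\sin\vartheta,\qquad w=z/|z_0|,
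\]
has nonnegative coefficients and vanishes at $z_0$ and $\bar z_0$. For $\vartheta=\pi$, take $w+1$ instead. The product of these polynomials has degree $d=\sum_i\lceil\pi/\theta_i\rceil$. Dividing it by a sufficiently high power of $z$ gives an achievable transfer function. Its impulse response is nonnegative and supported on $d+1$ consecutive times.

All but at most $d\,S(u)$ output samples then depend on a single sign interval of $u$ and share its sign. Hence $\Z$ splits into at most $(d+1)S(u)+1$ intervals on which $y$ has one sign, and so $\gamma\leq d+1$. \qed

\end{document}
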